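\documentclass[a4paper,american,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rexp}{\R_{\exp}}
\newcommand{\GAS}{\textup{\textsf{GAS}}}
\newcommand{\BEXP}{\textup{\textsf{BEXP}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Gas Networks and Tarski's Exponential Function Problem]
{Feasibility of Stationary Gas Networks under the Isothermal Euler
Equations Is Equivalent to Tarski's Exponential Function Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider stationary gas networks whose horizontal pipes obey the
isothermal Euler equations, including the ram pressure, for ideal gas or
for real gas with the AGA compressibility formula.
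Global methods for this model satisfy the pipe equations up to a
tolerance, and we determine what it takes to remove this tolerance.
For rational data, we prove that deciding exact feasibility is
polynomial-time equivalent to deciding systems of polynomial and
exponential equations in a box.
Combined with a theorem of Macintyre and Wilkie, this shows that
feasibility is decidable if and only if the theory of the real
exponential field is decidable, which is an open problem of Tarski.
The same condition is necessary and sufficient for computing a tolerance
below which approximate feasibility implies feasibility, and for
approximating the optimal value of instances known to be feasible.
The lower bound for feasibility holds for every fixed gas and without
integer variables, even if all pipes operate arbitrarily close to one
prescribed subsonic state.
It uses meshed networks with control valves and with nodes of fixed
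pressure.
\end{abstract}

\keywords{Gas Networks, Global Optimization, Euler Equations,
Decidability, Real Exponential Field}
\subjclass[2020]{90C26, 90C35, 90C60, 03B25, 03C64}

\maketitle

\section{Introduction}
\label{sec:introduction}

Gas transport is a standard application of mixed-integer nonlinear
optimization~\cite{Koch}, and the models in use differ most of all in how
they describe a pipe.
The simplest choice is the Weymouth equation.
It leads to systems of polynomial inequalities, whose feasibility can be
decided exactly in polynomial space~\cite{Canny}.
A more accurate choice is to keep the stationary isothermal Euler
equations, with the ram pressure and a pressure-dependent compressibility
factor.
The outlet pressure of a pipe is then only given
implicitly~\cite{GSW}, and global methods have been designed for this
situation; see, e.g., \cite{Gugat,Habeck,SSW}.
Our starting point is the successive linear relaxation method of Gr\"ubel,
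Krug, Schmidt, and Wollner~\cite{GKSW}, which handles this model on
networks with cycles.
It either proves infeasibility or returns a point that violates the pipe
equations by at most a given~$\eps>0$.

Such a point may exist although the instance is infeasible, and its
objective value may be far below the optimal one.
This raises three questions.
First, can feasibility be decided exactly?
Second, can one compute from the instance a tolerance so small that the
existence of an $\eps$-feasible point implies feasibility?
Third, can the optimal value at least be approximated if the instance is
known to be feasible?
For polynomial models, Tarski's decision procedure~\cite{Tarski} gives a
positive answer in all three cases.
For the Euler model, we are not aware of any previous answer.

We show that the three questions have the same answer, and that it is also
the answer to a question left open by Tarski: is the first-order theory of
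the real exponential field $\Rexp=(\R,+,\cdot,<,0,1,\exp)$ decidable?
Macintyre and Wilkie~\cite{MW} proved that it is if Schanuel's conjecture
holds, but no unconditional result is known.
We state the model in Section~\ref{sec:problem}, construct the reduction
in Section~\ref{sec:reduction}, and apply it to the three questions in
Section~\ref{sec:application}.

Our main contribution is a universality theorem
(Theorem~\ref{thm:universal}).
Up to an affine scaling, the solution set of any bounded system of
polynomial and exponential equations is the set of feasible flows on some
pipes of a network, which can be computed in polynomial time.
The network consists of pipes and control valves, and all flow directions
are fixed.
The gas and an operating point for the pipes can be prescribed, so the
Mach number may be as small as we like.
It follows that gas network feasibility is polynomial-time equivalent to
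the solvability of such systems (Theorem~\ref{thm:equivalent}), and this
leads to the equivalence with Tarski's problem (Theorem~\ref{thm:tarski}).

That the model can be written down in $\Rexp$ is clear, since the
integrated pipe law contains logarithms.
The converse is not, because a network offers neither multiplication nor
any arithmetic on pressures, and the logarithms only occur mixed with other
terms.
We obtain multiplication from an identity between pipes of different
lengths.
We then isolate the logarithm by a cycle of four equations whose only local
solution copies a pressure into a flow.

Earlier hardness results for gas networks concern potential-based models
and establish NP- or coNP-hardness; see, e.g., \cite{Gross,Thuerauf}.
For existence and simulation of steady states in refined models, we refer
to \cite{GSW,Goettlich,Srinivasan}.
The closest results of our type are the equivalences between Tarski's
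problem and the training~\cite{Hankala} or verification~\cite{Isac} of
neural networks with sigmoid-like activation functions.
There, weighted sums and the activation function are part of the model.
The idea of encoding arithmetic in a more restricted system goes back to
von Staudt and Mn\"ev~\cite{Mnev}.
Miltzow and Schmiermann~\cite{MS} derive hardness from addition and very
general curved constraints.
They simulate multiplication approximately and rely on separation bounds
for polynomial systems.
No such bounds are known for exponential systems, so all our constructions
have to be exact.
Finally, Marker, Peterzil, and Pillay~\cite{MPP} recover bounded
multiplication from addition and a nonlinear semialgebraic set using full
first-order logic, whereas we may only use conjunctions and existential
quantifiers.

\section{Problem Definition}
\label{sec:problem}

We use the model of \cite[Section~5]{GKSW}.
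The network is a weakly connected directed graph.
Every node~$u$ has a given supply~$q_u$ and a pressure~$p_u$, and every
arc~$a$ has a mass flow~$q_a$.
Pressures and flows have finite lower and upper bounds, which may
coincide.
Mass is conserved, i.e.,
\begin{equation*}
  q_u+\sum_{a\in\delta^{\mathrm{in}}(u)}q_a
  =\sum_{a\in\delta^{\mathrm{out}}(u)}q_a
  \quad\text{for all nodes } u.
\end{equation*}
A compressor $a=(u,v)$ satisfies $p_v=p_u+\Delta p_a$, and a control valve
satisfies $p_v=p_u-\Delta p_a$.
In both cases, $q_a\ge0$ and $0\le\Delta p_a\le\Delta\bar p_a$.
Short pipes and valves are described by linear constraints, with one
binary variable per valve.
The objective is to minimize the sum of $\Delta p_a$ over all compressors.

In a pipe with length~$L$, cross-sectional area~$A$, and friction
constant~$\theta$, the pressure~$p$, the density~$\rho$, and the mass flux
$\chi=q_a/A$ satisfy
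\begin{equation*}
  \partial_x\Big(p+\frac{\chi^2}{\rho}\Big)
  =-\frac{\theta}{2}\frac{\chi|\chi|}{\rho},
  \qquad p=R_{\mathrm s}T(1+\alpha p)\rho .
\end{equation*}
Here, $\alpha<0$ is the AGA formula for real gas, and we also allow the
ideal gas $\alpha=0$.
All pressure bounds lie in the range in which $p>0$ and $1+\alpha p>0$.
We define
\begin{equation*}
  \Pi(p)=\frac{\alpha p-\ln(1+\alpha p)}{\alpha^2},
  \qquad
  \Lambda(p)=\ln\frac{p}{1+\alpha p},
\end{equation*}
with $\Pi(p)=p^2/2$ if $\alpha=0$, and note that
\begin{equation}
  \label{eq:derivatives}
  \Lambda'(p)=\frac{1}{p(1+\alpha p)}>0,\qquad \Pi'(p)=p^2\Lambda'(p).
\end{equation}
Let $\kappa_a=A^2/(R_{\mathrm s}T)$, and let $\omega_a=\theta L/2$, which
we simply call the length of the pipe.
Multiplying the differential equation by~$\rho$ and integrating gives the
pipe law of \cite{GSW,GKSW} in the form
\begin{subequations}
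\label{eq:pipe}
\begin{gather}
  \label{eq:law}
  \kappa_a\big(\Pi(p_u)-\Pi(p_v)\big)
  =q_a^2\big(\Lambda(p_u)-\Lambda(p_v)\big)+\omega_aq_a|q_a|,\\
  \label{eq:subsonic}
  q_a^2\le\kappa_ap_u^2,\qquad q_a^2\le\kappa_ap_v^2 .
\end{gather}
\end{subequations}
The inequalities select the subsonic branch.
By~\eqref{eq:derivatives}, the function
$p\mapsto\kappa_a\Pi(p)-q_a^2\Lambda(p)$ is strictly increasing on this
branch.
Hence, the flow and one end pressure determine the other end pressure.

An \emph{instance} consists of a network with rational supplies, bounds,
and parameters $\alpha$, $\kappa_a$, $\omega_a$, all encoded in binary.
By \GAS{} we denote the problem of deciding whether an instance has a
feasible point.
To speak of approximate solutions, we need the assumption made
in~\cite{GKSW}.

\begin{assumption}
\label{ass:subsonic}
For every pipe $a=(u,v)$ and all $(p_u,q_a)$ within their bounds,
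\eqref{eq:law} has a solution $p_v=p_{v,a}(p_u,q_a)$ for which both
inequalities in~\eqref{eq:subsonic} are strict.
\end{assumption}

In this case, $p_{v,a}$ is continuous and \eqref{eq:pipe} is equivalent to
$p_v=p_{v,a}(p_u,q_a)$.
A point is \emph{$\eps$-feasible} if $|p_v-p_{v,a}(p_u,q_a)|\le\eps$ holds
for all pipes and all other constraints hold exactly.

We compare \GAS{} with the following problem.
An \emph{exponential system} consists of variables $x_1,\dots,x_n$, each
restricted to a nonempty compact interval with rational endpoints, and of
finitely many equations.
Each equation is either a polynomial equation of degree at most two with
rational coefficients, or it has the form $x_j=\exp(x_i)$, where the
interval of~$x_i$ lies in $[-1,1]$.
By \BEXP{} we denote the problem of deciding whether an exponential system
has a solution.
Inequalities, higher degrees, and larger arguments of $\exp$ can be
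expressed with additional variables.

\section{The Reduction}
\label{sec:reduction}

In this section, we turn an exponential system into a gas network.
We first show that networks can impose linear equations and one nonlinear
relation between flows.
Afterward, we build multiplication and the logarithm from this relation.

Throughout, we fix rational numbers $\alpha\le0$ and $\kappa>0$, and all
pipes have $\kappa_a=\kappa$.
For end pressures $p>p'$, the only positive flow that
satisfies~\eqref{eq:law} in a pipe of length~$\omega$ is
\begin{equation}
  \label{eq:Q}
  Q_\omega(p,p')=\left(\frac{\kappa\,(\Pi(p)-\Pi(p'))}
  {\omega+\Lambda(p)-\Lambda(p')}\right)^{1/2}.
\end{equation}
We also fix an \emph{operating point} $(p^+,p^-,q_0,\omega_0)$.
This means that the pressures $p^+>p^-$ and the length $\omega_0>0$ are
rational, and that $q_0=Q_{\omega_0}(p^+,p^-)$ satisfies
$q_0^2<\kappa(p^-)^2$.
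Finally, we fix an arbitrary neighborhood $\mathcal N\subset\R^4$ of the
operating point.
We call an instance \emph{local} if
\begin{itemize}
\item it satisfies Assumption~\ref{ass:subsonic} and only contains pipes
  and control valves,
\item it has no directed cycle and all flow bounds are nonnegative, and
\item $(p_u,p_v,q_a,\omega_a)\in\mathcal N$ holds for every pipe $a=(u,v)$
  and all values within the bounds.
\end{itemize}

\subsection{Construction of the Network}

We choose compact intervals $W^+$, $W^-$, $I$, and $\Omega$ with positive
rational endpoints that contain $p^+$, $p^-$, $q_0$, and $\omega_0$ in
their interiors and have the following properties.
\begin{enumerate}
\item[(a)] We have $W^+\times W^-\times I\times\Omega\subset\mathcal N$,
  $\max W^-<\min W^+$, and $1+\alpha\max W^+>0$.
  Moreover, $q^2<\kappa p^2$ holds for $q\in I$ and $p\in W^-$, and
  Assumption~\ref{ass:subsonic} holds for every pipe with $p_u\in W^+$,
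  $q_a\in I$, and $\omega_a\in\Omega$.
\item[(b)] For every $x\in I$, there are unique pressures $P^+(x)\in W^+$
  and $P^-(x)\in W^-$ with
  \begin{equation*}
    Q_{\omega_0}(P^+(x),p^-)=x=Q_{\omega_0}(p^+,P^-(x)).
  \end{equation*}
  The functions $P^\pm$ are analytic with $(P^+)'>0$ and $(P^-)'<0$.
\item[(c)] There is an open interval $J\subset I$ with $q_0\in J$ such
  that the function
  \begin{equation*}
    T_\omega(\xi,\eta):=Q_\omega\big(P^+(\xi),P^-(\eta)\big)
  \end{equation*}
  maps $J\times J$ into $I$ for all $\omega\in\Omega$.
\end{enumerate}
By \eqref{eq:derivatives} and the implicit function theorem, (a) holds for
all sufficiently small intervals, and (b) holds after shrinking~$I$.
Since $P^\pm(q_0)=p^\pm$, we have $T_{\omega_0}(q_0,q_0)=q_0$.
Thus, (c) holds after shrinking~$\Omega$.

A \emph{pipe system} consists of variables, each restricted to a nonempty
compact interval with rational endpoints, and of finitely many constraints
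of the following types:
\begin{enumerate}
\item[(S1)] a linear equation with rational coefficients,
\item[(S2)] $x_k=T_\omega(x_i,x_j)$ with rational $\omega\in\Omega$,
\item[(S3)] $x_i=Q_{\omega_0}(p,p^-)$ with rational $p\in W^+$.
\end{enumerate}
The intervals of all variables that occur in (S2) or (S3) must lie in~$I$.

\begin{proposition}
\label{prop:network}
Given a pipe system with solution set $S\subset\R^n$, one can compute in
polynomial time a local instance, pipes $a_1,\dots,a_n$, and nonconstant
rational affine functions $\iota_1,\dots,\iota_n$ such that the vectors
$(q_{a_1},\dots,q_{a_n})$ of the feasible points are exactly the vectors
$(\iota_1(x_1),\dots,\iota_n(x_n))$ with $x\in S$.
\end{proposition}

\begin{proof}
\emph{Normalization.}
Every variable whose interval does not lie in~$I$ only occurs in linear
equations.
We replace it by an affine image $\iota_k(x_k)$ whose interval lies
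in~$I$.
For all other variables, $\iota_k$ is the identity.
Next, we scale the linear equations to integer coefficients of absolute
value less than $2^m$.
Let $\mu$ be the midpoint of~$I$.
We add variables $x_{k,1},\dots,x_{k,m}\in I$ with
$2(x_{k,j}-\mu)=x_{k,j-1}-\mu$, where $x_{k,0}=x_k$.
This does not restrict~$x_k$.
By binary expansion, each term $2^{-m}c_k(x_k-\mu)$ with integer
$|c_k|<2^m$ is a signed sum of terms $x_{k,j}-\mu$.
We may therefore assume that all variables lie in~$I$ and that every
linear equation has coefficients in $\{0,\pm1,\pm2\}$ and a rational
right-hand side.
We may also assume that no equation has only zero coefficients.

\emph{Stations and hubs.}
Every pipe leads from a \emph{high station} to a \emph{low station}.
Stations are nodes without supply.
Unless stated otherwise, their pressure bounds are $W^+$ and $W^-$,
respectively, and pipes have flow bounds~$I$ and length~$\omega_0$.
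By~(a), the pipe law then reads $q_a=Q_{\omega_a}(p_u,p_v)$.
The \emph{load} of a station is the total flow in its pipes.

Every station is assigned to exactly one \emph{hub}, and every hub has a
rational constant~$c$.
Let $M$ be a rational number that exceeds all $|c|$ as well as $\max I$
times the number of pipes.
A hub consists of an entry with pressure $\max W^+$ and supply~$M$, and of
an exit with pressure $\min W^-$ and supply $-(M+c)$.
Control valves lead from the entry to the exit, from the entry to each high
station of the hub, and from each low station of the hub to the exit.
They have flow bounds $[0,M]$ and $\Delta\bar p_a=\max W^+-\min W^-$, so
their pressure constraints can always be met.
The valve at a station carries its load.
The valve from the entry to the exit carries $M$ minus the loads of the
high stations of the hub, which lies in $[0,M]$.
Hence, the only constraint imposed by a hub is the balance at its exit,
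\begin{equation}
  \label{eq:hub}
  (\text{sum of the loads of its low stations})
  -(\text{sum of the loads of its high stations})=c .
\end{equation}
One hub, the \emph{reservoir}, has as its constant the negative sum of all
other constants.
The flow of every pipe counts once as a low and once as a high load.
Thus, \eqref{eq:hub} for the reservoir follows from \eqref{eq:hub} for the
other hubs, and the reservoir imposes no constraint.

\emph{Variables.}
For each variable~$x_k$, we assign a high station~$h_k$ and a low
station~$l_k$ to the reservoir.
A \emph{positive probe} of~$x_k$ is a new low station with pressure~$p^-$
and a pipe from~$h_k$ to it.
A \emph{negative probe} is a new high station with pressure~$p^+$ and a
pipe from it to~$l_k$.
By~\eqref{eq:Q}, all positive probes of~$x_k$ have the same load, and so do
all negative probes.
We form a hub with $c=0$ from one probe of each kind.
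Let $a_k$ be the pipe of this positive probe, and let its flow bounds be
the interval of~$x_k$.
Identifying $x_k$ with $q_{a_k}$, we see that all probes of~$x_k$ have
load~$x_k$ and that $h_k$ and~$l_k$ have the pressures $P^+(x_k)$ and
$P^-(x_k)$.

\emph{Constraints.}
For an equation $\sum_kc_kx_k=c$, we form a hub with constant~$c$ from
$|c_k|$ probes of each~$x_k$, whose sign is that of~$c_k$.

For $x_k=T_\omega(x_i,x_j)$, we add a low station~$v$, a high station~$w$
with pressure~$p^+$, a pipe $(w,v)$, and a pipe $(h_i,v)$ of
length~$\omega$.
One hub with $c=0$ consists of~$w$ and a positive probe of~$x_j$.
It forces the flow on $(w,v)$ to be~$x_j$.
Thus, $p_v=P^-(x_j)$, and the flow on $(h_i,v)$ is $T_\omega(x_i,x_j)$.
A second hub with $c=0$ consists of~$v$ and one negative probe each
of~$x_j$ and~$x_k$.
It states that $T_\omega(x_i,x_j)+x_j-x_j-x_k=0$.

For $x_i=Q_{\omega_0}(p,p^-)$, we add a pipe from a new high station with
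pressure~$p$ to a new low station with pressure~$p^-$.
The low station is assigned to the reservoir.
The high station and a positive probe of~$x_i$ form a hub with $c=0$.

Consequently, every feasible point yields a solution of the pipe system.
Conversely, given a solution, the pressures and flows named above satisfy
all bounds, all pipe laws, and all equations~\eqref{eq:hub}.
The graph is weakly connected through the reservoir.
Its arcs are ordered as entries, high stations, low stations, and exits,
so there is no directed cycle.
By~(a), the instance is local.
\end{proof}

\subsection{Construction of the Multiplication}

From now on, we only work with pipe systems.
A set is \emph{representable} if it is a coordinate projection of the
solution set of a pipe system.
An analytic function~$f$ is \emph{available at a point} if this point lies
in the interior of a rational box over which the graph of~$f$ is
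representable.
The point itself need not be rational.
A vector-valued function is available if its components are.

Rational affine functions are available everywhere.
By~(c), $T_\omega$ is available at every point of $J\times J$ for every
rational $\omega\in\Omega$.
By~(S3), the constant $(P^+)^{-1}(p)$ is available for every rational
$p\in P^+(J)$.

\begin{lemma}
\label{lem:closure}
The following holds.
\begin{enumerate}
\item[(i)] If $f$ is available at~$a$ and $g$ is available at~$f(a)$, then
  $g\circ f$ is available at~$a$.
\item[(ii)] Let $\Phi(x,y)$ be available at $(a,b)$ with $\Phi(a,b)=0$,
  and let $\partial_y\Phi(a,b)$ be square and nonsingular.
  Then, the implicit function $y(x)$ with $y(a)=b$ and $\Phi(x,y(x))=0$ is
  available at~$a$.
\end{enumerate}
In particular, local inverses of available maps with nonsingular Jacobian
are available.
\end{lemma}

\begin{proof}
We can always pass to a smaller rational box by tightening the intervals of
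the input variables.
For~(i), we shrink the box of~$f$ until its image lies in the box of~$g$.
We then take disjoint copies of the systems and link their inputs and
outputs by linear equations.
For~(ii), the implicit function theorem gives rational boxes $B$ and~$B'$
around $a$ and~$b$, with $B\times B'$ inside the box of~$\Phi$, such that
for every $x\in B$ the only zero of $\Phi(x,\cdot)$ in~$B'$ is~$y(x)$.
We restrict the inputs to $B\times B'$ and set the outputs to zero.
\end{proof}

The length enters~\eqref{eq:Q} in a simple way.
With
\begin{equation*}
  X(\xi,\eta)=\kappa\big(\Pi(P^+(\xi))-\Pi(P^-(\eta))\big),\qquad
  Y(\xi,\eta)=\Lambda(P^+(\xi))-\Lambda(P^-(\eta)),
\end{equation*}
we have
\begin{equation}
  \label{eq:affine}
  T_\omega^{-2}=\frac{\omega+Y}{X}.
\end{equation}
We fix rational lengths $\omega_1<\omega_2$ in~$\Omega$ and obtain
\begin{equation}
  \label{eq:XY}
  X=\frac{\omega_2-\omega_1}{T_{\omega_2}^{-2}-T_{\omega_1}^{-2}},
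  \qquad Y=X\,T_{\omega_1}^{-2}-\omega_1 .
\end{equation}
Since \eqref{eq:affine} is affine in~$\omega$, the flows in three pipes
with the same end pressures satisfy an algebraic relation that is free of
logarithms.
This gives us a first nonlinear operation.

\begin{lemma}
\label{lem:oplus}
The function $a\oplus b:=(a^{-2}+b^{-2})^{-1/2}$ is available at every
point of $(0,\infty)^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:derivatives}, the map
$(p,p')\mapsto(\Pi(p)-\Pi(p'),\Lambda(p)-\Lambda(p'))$ has the Jacobian
determinant $\Lambda'(p)\Lambda'(p')(p'^2-p^2)$, which is nonzero for
$p>p'$.
By~(b), the Jacobian of $(X,Y)$ is therefore nonsingular on $J\times J$.
By~\eqref{eq:XY} and the chain rule, the same is true for
$\Theta=(T_{\omega_1},T_{\omega_2})$.
Hence, $O=\Theta(J\times J)$ is open, and a local inverse of~$\Theta$ is
available at every point of~$O$.
For rational $\lambda\in(0,1)$, we compose this inverse with~$T_\omega$,
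where $\omega=(1-\lambda)\omega_1+\lambda\omega_2$.
By~\eqref{eq:affine}, the result is
\begin{equation*}
  M_\lambda(a,b)=\big((1-\lambda)a^{-2}+\lambda b^{-2}\big)^{-1/2}.
\end{equation*}
Thus, every such $M_\lambda$ is available at every point of~$O$.

Now let $(a_0,b_0)\in(0,\infty)^2$.
The rational points are dense in the unit circle.
We can thus find positive rational numbers $c$, $s$, and~$k$ with
$c^2+s^2=1$ and $(kca_0,ksb_0)\in O$.
The claim follows from the identity $a\oplus b=M_{s^2}(kca,ksb)/k$.
\end{proof}

\begin{lemma}
\label{lem:square}
The function $y\mapsto y^2$ is available at $y=1/2$.
Moreover, rational functions with rational coefficients are available
wherever they are defined, and the square root is available at every
positive number.
\end{lemma}

\begin{proof}
Since $0<x\oplus1<x$, the function
\begin{equation*}
  g(x)=\big(x+(x\oplus1)\big)\oplus\big(x-(x\oplus1)\big)
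\end{equation*}
is available at every $x>0$.
Let $y=x\oplus1$ and $S=x^{-2}$, so that $y^{-2}=S+1$.
Then,
\begin{equation*}
  g(x)^{-2}=\frac{1}{(x+y)^2}+\frac{1}{(x-y)^2}
  =\frac{2(x^2+y^2)}{(x^2-y^2)^2}=2S(S+1)(2S+1).
\end{equation*}
Replacing $x$ by~$y$ replaces $S$ by $S+1$, and hence
\begin{equation*}
  g(y)^{-2}-g(x)^{-2}
  =2(S+1)\big((S+2)(2S+3)-S(2S+1)\big)=12(S+1)^2=12y^{-4}.
\end{equation*}
Therefore, $z=y^2$ solves
\begin{equation*}
  x\oplus1=y,\qquad
  g(x)\oplus\frac z2\oplus\frac z2\oplus\frac z2=g(y).
\end{equation*}
Both partial derivatives of~$\oplus$ are positive.
By Lemma~\ref{lem:closure}, the first equation makes~$x$ available as a
function of $y\in(0,1)$, and the second one then makes~$z$ available.

For every positive integer~$N$, we have
\begin{equation}
  \label{eq:scale}
  t^2=N^2\bigg(\Big(\frac12+\frac tN\Big)^2-\frac14-\frac tN\bigg).
\end{equation}
Choosing $N$ large shows that squaring is available everywhere, and so is
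$st=((s+t)^2-(s-t)^2)/4$.
Quotients and square roots are implicit functions of polynomial equations.
\end{proof}

\subsection{Construction of the Logarithm}

By~\eqref{eq:XY} and Lemma~\ref{lem:square}, the functions $X$ and~$Y$ are
available on $J\times J$.
We fix their second argument to a rational number in~$J$ and subtract
their values at an available constant $(P^+)^{-1}(p)$.
This shows that, for every rational $p\in P^+(J)$, the functions
\begin{equation}
  \label{eq:potentials}
  \xi\mapsto\Pi(P^+(\xi))-\Pi(p)\qquad\text{and}\qquad
  \xi\mapsto\Lambda(P^+(\xi))-\Lambda(p)
\end{equation}
are available on~$J$.
For real gas, this does not give access to the pressure $P^+(\xi)$ itself,
because $\Pi$ is transcendental.
We therefore guess the pressure and check the guess against the functional
equation of the logarithm.

\begin{lemma}
\label{lem:log}
The logarithm is available at~$1$, and the exponential function is
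available at~$0$.
\end{lemma}

\begin{proof}
The second claim follows from the first one by inversion.

Let $\alpha=0$ first, so that $\Pi(p)=p^2/2$ and $\Lambda(p)=\ln p$.
By~\eqref{eq:potentials} with $p=p^+$ and Lemma~\ref{lem:square}, both
$y(\xi)=P^+(\xi)/p^+$ and $\ln y(\xi)$ are available at~$q_0$.
Since $y(q_0)=1$ and $y'(q_0)\ne0$, we can compose the latter function with
the inverse of the former.

Now let $\alpha<0$.
We set $\sigma(\xi)=|\alpha|P^+(\xi)\in(0,1)$ and
\begin{equation*}
  U(s)=s+\ln s,\qquad V(s)=s+\ln(1-s).
\end{equation*}
For $s=|\alpha|p$, we have $V(s)=-\alpha^2\Pi(p)$ and
$U(s)=V(s)+\Lambda(p)+\ln|\alpha|$.
By~\eqref{eq:potentials}, the functions $U(\sigma(\xi))-U(s)$ and
$V(\sigma(\xi))-V(s)$ are thus available on~$J$ for every rational~$s$ in
the open interval $\sigma(J)$.

We choose four rational numbers $s_1,\dots,s_4\in\sigma(J)$ by prescribing
the ratios $r_i=s_i/(1-s_i)$.
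Let $s_1=s_3=|\alpha|p^+$ and $r=r_1=r_3$.
Let $r_2=\tau r$ and $r_4=r/\tau$, where $\tau\ne1$ is rational and close
to~$1$.
We define rational affine functions $y_1,\dots,y_4$ of a variable~$y$ by
$y_1=y$ and
\begin{equation}
  \label{eq:three}
  \frac{y_1}{s_1}=\frac{y_2}{s_2},\qquad
  \frac{1-y_2}{1-s_2}=\frac{1-y_3}{1-s_3},\qquad
  \frac{y_3}{s_3}=\frac{y_4}{s_4}.
\end{equation}
At $y=s_1$, we have $y_i=s_i$ for all~$i$.
We claim that the cycle closes, i.e., that
\begin{equation}
  \label{eq:fourth}
  \frac{1-y_4}{1-s_4}=\frac{1-y_1}{1-s_1}
\end{equation}
holds for all~$y$.
Both sides are affine in~$y$ and equal to~$1$ at $y=s_1$.
The left-hand side has the slope
\begin{equation*}
  -\frac{1}{1-s_4}\cdot\frac{s_4}{s_3}\cdot\frac{1-s_3}{1-s_2}
  \cdot\frac{s_2}{s_1}
  =-\frac{r_2r_4}{r_3s_1}=-\frac{r_1}{s_1}=-\frac{1}{1-s_1},
\end{equation*}
which proves~\eqref{eq:fourth}.

For $i=1,\dots,4$, the functions
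\begin{align*}
  U_i(y,\xi_i)&=U(\sigma(\xi_i))-U(s_i)-(y_i-s_i),\\
  V_i(y,\xi_i)&=V(\sigma(\xi_i))-V(s_i)-(y_i-s_i)
\end{align*}
are available on $\R\times J$.
We consider the system
\begin{equation}
  \label{eq:cycle}
  U_1-U_2=0,\qquad V_2-V_3=0,\qquad U_3-U_4=0,\qquad V_4-V_1=0
\end{equation}
in the unknowns $\xi_1,\dots,\xi_4$.
If $\sigma(\xi_i)=y_i$, then
\begin{equation}
  \label{eq:logs}
  U_i=\ln\frac{y_i}{s_i},\qquad V_i=\ln\frac{1-y_i}{1-s_i}.
\end{equation}
By \eqref{eq:three} and~\eqref{eq:fourth}, $\xi_i=\sigma^{-1}(y_i)$ thus
solves~\eqref{eq:cycle} for all~$y$ close to~$s_1$.

It remains to show that this solution is nonsingular at $y=s_1$.
Let $u_i=U'(s_i)=2+1/r_i$ and $v_i=V'(s_i)=-r_i$.
Up to the nonzero factors $\sigma'(\xi_i)$, the Jacobian determinant
of~\eqref{eq:cycle} is
\begin{align*}
  \det\begin{pmatrix}
    u_1&-u_2&0&0\\ 0&v_2&-v_3&0\\ 0&0&u_3&-u_4\\ -v_1&0&0&v_4
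  \end{pmatrix}
  &=u_1u_3v_2v_4-u_2u_4v_1v_3\\
  &=r^2\bigg(\Big(2+\frac1r\Big)^2
    -\Big(2+\frac1{\tau r}\Big)\Big(2+\frac\tau r\Big)\bigg)\\
  &=-\frac{2r(\tau-1)^2}{\tau}\ne0 .
\end{align*}
By Lemma~\ref{lem:closure}, the function $y\mapsto\xi_1=\sigma^{-1}(y)$ is
available at~$s_1$.
Inserting it into~$U_1$ and using~\eqref{eq:logs}, we find that
$\ln(y/s_1)$ is available at~$s_1$.
Since $s_1$ is rational, the claim follows.
\end{proof}

\subsection{Formal Statement of the Reduction}

We can now put the three constructions together.

\begin{theorem}
\label{thm:universal}
Fix rational $\alpha\le0$ and $\kappa>0$, an operating point, and a
neighborhood~$\mathcal N$ of it.
There is a polynomial-time algorithm that, given an exponential system with
solution set $S\subset\R^n$, computes a local instance, pipes
$a_1,\dots,a_n$, and nonconstant rational affine functions
$\iota_1,\dots,\iota_n$ such that
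\begin{equation*}
  \big\{(q_{a_1},\dots,q_{a_n}):\text{feasible points}\big\}
  =\big\{(\iota_1(x_1),\dots,\iota_n(x_n)):x\in S\big\}.
\end{equation*}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:square} and~\ref{lem:log}, there are a positive
integer~$m$ and two pipe systems that represent the graph of $y^2$ over
$[1/2-2^{-m},1/2+2^{-m}]$ and the graph of $\exp$ over $[-2^{-m},2^{-m}]$.
They do not depend on the input, so they can be built into the algorithm.

We replace every equation $x_j=\exp(x_i)$ by
\begin{equation*}
  t=2^{-m}x_i,\qquad s_0=\exp(t),\qquad
  s_l=s_{l-1}^2\quad(l=1,\dots,m),\qquad x_j=s_m,
\end{equation*}
with $s_l\in[0,3]$, and use a copy of the second system for
$s_0=\exp(t)$.
Every quadratic equation is a linear equation in the variables and in
squares of linear forms.
Each such square is expressed by~\eqref{eq:scale} and a copy of the first
system.
Here, $N$ is an integer that is at least $2^m$ times the largest absolute
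value of the linear form on the box.
The remaining new variables receive rational bounds by interval arithmetic.
We obtain, in polynomial time, a pipe system whose solution set projects
onto~$S$, and we apply Proposition~\ref{prop:network}.
\end{proof}

\begin{theorem}
\label{thm:equivalent}
The problems \GAS{} and \BEXP{} are equivalent under polynomial-time
many-one reductions.
This remains true if \GAS{} is restricted to local instances for any fixed
$\alpha$, $\kappa$, operating point, and~$\mathcal N$ as in
Theorem~\ref{thm:universal}.
\end{theorem}

\begin{proof}
One reduction is Theorem~\ref{thm:universal}.
The other one is routine and is given in Appendix~\ref{sec:appendix}.
\end{proof}

\begin{remark}
Compressors can be used instead of control valves.
To this end, we replace each hub by a single node with supply~$-c$ and a
fixed pressure between $W^-$ and~$W^+$.
Compressors lead from the low stations of the hub to this node and from
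this node to its high stations.
The balance at the node is again~\eqref{eq:hub}, but the graph now has
directed cycles.
\end{remark}

\begin{remark}
A circular pipe with rational diameter has an irrational
constant~$\kappa$, unless the factor~$\pi$ is absorbed in the unit of the
mass flow.
Theorem~\ref{thm:universal} does not depend on this convention, since it
holds for every fixed real $\kappa>0$.
Indeed, rationality of~$\kappa$ was only used to divide $X$ by~$\kappa$
in~\eqref{eq:potentials}.
Before this division, the constants $\kappa(\Pi(p_1)-\Pi(p^+))$ are
available for all rational $p_1\in P^+(J)$.
For $\alpha=0$ and $p_1\ne p^+$, this is a nonzero rational multiple
of~$\kappa$.
For $\alpha<0$, we take rational $p_1\ne p_2$ close to~$p^+$ with
$(1+\alpha p_1)(1+\alpha p_2)=(1+\alpha p^+)^2$.
Then, $\Pi(p_1)+\Pi(p_2)-2\Pi(p^+)=(p_1+p_2-2p^+)/\alpha$ is rational and
nonzero.
In both cases, the constant~$\kappa$ is available, and we may divide by it.
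\end{remark}

\section{Application to Exact and Approximate Solution Methods}
\label{sec:application}

We now return to the three questions from the introduction.
The only external result that we need is the following.

\begin{theorem}[Macintyre and Wilkie \cite{MW}]
\label{thm:MW}
There is a recursive set of sentences true in~$\Rexp$ that, together with
the existential sentences true in~$\Rexp$, implies every sentence true
in~$\Rexp$.
Moreover, the theory of~$\Rexp$ is decidable if Schanuel's conjecture holds
for real numbers.
\end{theorem}

The first part is unconditional.
The conjecture in the second part states that
$\mathbb Q(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})$ has transcendence degree
at least~$n$ whenever $x_1,\dots,x_n\in\R$ are linearly independent
over~$\mathbb Q$.

\begin{lemma}
\label{lem:enumerate}
If the solvable exponential systems are recursively enumerable, then the
theory of~$\Rexp$ is decidable.
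\end{lemma}

\begin{proof}
An existential sentence can be rewritten as the solvability, in all
of~$\R^n$, of a system of quadratic equations and equations
$x_j=\exp(x_i)$.
To this end, one removes negations, replaces $t>0$ by $ts^2=1$ with a new
variable~$s$, expresses disjunctions by products and conjunctions by sums
of squares, and introduces variables for all subterms.
The system is solvable if and only if it has a solution in
$[-2^m,2^m]^n$ for some~$m$.
For fixed~$m$, this is an instance of \BEXP, because $\exp(x_i)$ is
obtained from $\exp(2^{-m}x_i)$ by $m$ squarings.
Hence, the true existential sentences are recursively enumerable.
By Theorem~\ref{thm:MW}, so are all true sentences.
To decide a sentence, we wait until it or its negation is listed.
\end{proof}

For the third question, we need instances that are feasible in any case.

\begin{lemma}
\label{lem:gap}
Given an exponential system, one can compute in polynomial time a feasible
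instance whose optimal value is~$0$ if the system is solvable and at
least~$3$ otherwise.
It satisfies Assumption~\ref{ass:subsonic} and arises from a local instance
by attaching a fixed number of compressors, each with its own entry.
\end{lemma}

\begin{proof}
We write the equations as $f_e(x)=0$ and add a variable $b\in[0,1]$ with
$b^2=b$.
Each equation is replaced by $s_e=f_e(x)$ and $(1-b)s_e=0$, where the
interval of~$s_e$ contains all values of~$f_e$ on the box.
If $f_e$ contains $\exp(x_i)$, we introduce a variable in $[0,3]$ for this
term.
The new system always has a solution with $b=1$.
It has one with $b=0$ if and only if the given system is solvable.

Fix a rational $\gamma>0$ with $p^++\gamma\in P^+(J)$ and an integer
$K\ge3/\gamma$.
We add variables $\xi_0,\xi_1,\zeta\in I$.
By~(S3), we impose $P^+(\xi_0)=p^+$ and $P^+(\xi_1)=p^++\gamma$.
We also add the quadratic equation $\zeta=\xi_0+b(\xi_1-\xi_0)$ and build
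the network as in the proof of Theorem~\ref{thm:universal}.
The high station~$h$ of~$\zeta$ then has the pressure
$P^+(\zeta)=p^++b\gamma$.

Finally, we attach $K$ new entries with pressure~$p^+$ and supply
$(\min I)/K$.
Each is joined to~$h$ by a compressor with flow bounds $[0,\min I]$ and
$\Delta\bar p_a=\gamma$.
We lower the supply of the entry of the reservoir by $\min I$.
The load of~$h$ is at least $\min I$, so this only lowers the flow in the
control valve of~$h$ by the same amount.
Every feasible point has the objective value $Kb\gamma$, which proves the
claim.
\end{proof}

\begin{theorem}
\label{thm:tarski}
The following statements are equivalent, where instances in
\textup{(iii)--(v)} are required to satisfy Assumption~\ref{ass:subsonic}.
\begin{enumerate}
\item[(i)] The first-order theory of~$\Rexp$ is decidable.
\item[(ii)] The problem \GAS{} is decidable.
\item[(iii)] There is an algorithm that stops on an instance if and only if
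  the instance is feasible.
\item[(iv)] There is an algorithm that computes, for every instance, a
  rational $\eps>0$ such that the instance is feasible whenever it has an
  $\eps$-feasible point.
\item[(v)] There is an algorithm that computes the optimal value of every
  feasible instance up to an absolute error of~$1$.
\end{enumerate}
They remain equivalent if \textup{(ii)--(iv)} are restricted to local
instances and \textup{(v)} is restricted to the instances of
Lemma~\ref{lem:gap}, for any fixed $\alpha$, $\kappa$, operating point,
and~$\mathcal N$.
All five statements are true if Schanuel's conjecture holds.
\end{theorem}

\begin{proof}
Suppose that (i) holds.
Feasibility of an instance is expressed by a sentence about~$\Rexp$, and so
is the existence of a feasible point with objective value below a rational
threshold.
This gives (ii), (iii), and, by bisection,~(v).

For~(iv), let $Z$ be the set of points that satisfy all constraints except
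for the pipe laws.
It is a finite union of rational polytopes.
The residual
\begin{equation*}
  R=\max_{a=(u,v)\text{ pipe}}\,|p_v-p_{v,a}(p_u,q_a)|
\end{equation*}
is continuous on~$Z$, and its zeros are the feasible points.
If the instance is infeasible, then $Z$ is empty or $R$ has a positive
minimum.
In every case, the sentence ``if there is a $1/k$-feasible point, then
there is a feasible point'' is thus true for all large~$k$.
We test $k=1,2,\dots$ and return the first suitable value~$1/k$.

For the converse directions, we only use the restricted statements.
Clearly, (ii) implies~(iii).
Suppose that (iv) holds, and compute~$\eps$ for the given instance.
At a rational point, $R$ can be evaluated to any accuracy, because
$p_{v,a}$ is the root of a strictly monotone computable function.
We run through all rational points of~$Z$ and all accuracies, and we stop
as soon as $R<\eps$ is verified.
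If we stop, the instance is feasible by the choice of~$\eps$.
If the instance is feasible, we stop because the rational points are dense
in~$Z$.
Hence, (iv) implies~(iii).

By Theorem~\ref{thm:universal}, (iii) implies that the solvable exponential
systems are recursively enumerable.
By Lemma~\ref{lem:gap}, (v) implies that \BEXP{} is decidable.
In both cases, (i) follows from Lemma~\ref{lem:enumerate}.
The last claim is the second part of Theorem~\ref{thm:MW}.
\end{proof}

\begin{remark}
With a tolerance as in~(iv), the method of~\cite{GKSW} would decide
feasibility exactly, and its worst-case iteration bound would depend on the
instance alone.
Theorem~\ref{thm:tarski} shows that any computable rule for choosing such a
tolerance, however pessimistic, would solve Tarski's problem.
By~(iii), the same is true for any kind of finite and machine-checkable
certificate of feasibility that exists for all feasible instances.
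\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We proved that stationary gas networks governed by the isothermal Euler
equations can represent arbitrary bounded systems of polynomial and
exponential equations.
Deciding their feasibility is polynomial-time equivalent to deciding such
systems.
An exact algorithm, a computable safe tolerance, and an approximation of
the optimal value of feasible instances each exist if and only if the real
exponential field is decidable.
We did not prove undecidability, which would refute Schanuel's conjecture.
Our networks are also degenerate by design, as they rely on fixed pressures
and on exact relations between pipe lengths.
The results thus concern worst-case guarantees and make no claim about
typical data.

Let us close with three open questions.
First, our construction needs control valves or compressors, and we do not
know whether networks that only contain pipes are easier.
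Second, it produces highly meshed graphs, so trees and graphs of bounded
treewidth are not covered.
Third, we used the ram pressure in Lemmas~\ref{lem:oplus}
and~\ref{lem:log}.
Without it, the model is semialgebraic for ideal gas, but its status for
real gas remains open.

\appendix

\section{Proof of the Upper Bound in Theorem~\ref{thm:equivalent}}
\label{sec:appendix}

We rewrite an instance of \GAS{} as an exponential system.
All variables of the instance have rational bounds.
A binary variable~$o$ becomes a variable in $[0,1]$ with $o^2=o$.
For each pipe, we add bounded variables $z_a$ and $w_a\ge0$ with
$z_a=q_a^2=w_a^2$, so that $q_a|q_a|=q_aw_a$.

Let $z$ be one of the expressions $p_u$ or $1+\alpha p_u$.
It lies in a rational interval $[z^-,z^+]$ with $z^->0$.
We choose~$m$, polynomially bounded in the size of the instance, with
$2^m\ge\max\{|\ln z^-|,|\ln z^+|\}$.
We then add variables $t\in[-1,1]$ and
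$s_0,\dots,s_m\in[0,\max\{1,z^+\}]$ with
\begin{equation*}
  s_0=\exp(t),\qquad s_l=s_{l-1}^2\quad(l=1,\dots,m),\qquad s_m=z .
\end{equation*}
These equations have exactly one solution for every $z\in[z^-,z^+]$, and it
satisfies $2^mt=\ln z$.

After these substitutions, all constraints in~\eqref{eq:pipe} have degree
at most two, and all other constraints of the instance are linear.
We turn the inequalities into equations using nonnegative slack variables,
whose upper bounds are obtained by interval arithmetic.
The resulting exponential system can be computed in polynomial time, and it
is solvable if and only if the instance is feasible.
\qed

\end{document}
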